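# Minimax Regret for Treatment Choice with Partial Identification in Convex Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine minimax regret, including its asymptotic constant, for treatment choice in convex statistical models of any dimension. The bounds on welfare need not be smooth or estimable, and no point of localization is chosen. Besides convexity and a technical condition, we assume only that no fraction $\eta$ of the population can by itself rule out a zero effect. As $n\eta\to\infty$, minimax regret is asymptotically equivalent, uniformly over all such models, to the value of the hardest Gaussian problem with two states. The result allows adaptive choice among any finite number of data sources. It also holds when sampling is costly and may stop at any time, with Wald's sequential problem as the benchmark. Applications include contaminated data, noncompliance with covariates, and evidence aggregation across many sites.

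## 1 Introduction

A planner has to adopt or reject a policy whose effect her data can bound but not determine. The leading exact solutions of this problem assume a Gaussian signal with known variance (Stoye, 2012; Yata, 2021). Real samples are not Gaussian, and real bounds often depend on an entire unknown distribution. How much of the Gaussian theory survives?

Montiel Olea, Qiu and Stoye (2026), henceforth MQS, give a local answer for smooth parametric models. They center the reduced form at a least favorable point, let the identified set shrink at rate $n^{-1/2}$, and obtain a Gaussian limit game. They leave open the case of semiparametric reduced forms, and the case of kinked bounds without centrosymmetry.

In this paper, we give a global answer for convex models. Theorem 1 concerns the original problem, with the worst case taken over the whole parameter space and the identified set left as it is. It shows that minimax regret equals, up to a factor $1+o(1)$, an explicit supremum over pairs of states. Each pair is evaluated as if it were a Gaussian testing problem. The $o(1)$ term is universal: it does not depend on the sample space, the dimension of the model, the shape of the bounds, or the number of data sources.

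The same theorem covers costly sampling with optional stopping. For this we solve the Gaussian limit game with optional stopping exactly, on convex parameter spaces without symmetry or smoothness (Theorem 2).

Two ideas drive the results. The first is that ambiguity about the sign of the effect supplies the regularity that is usually assumed. If no small part of the population can rule out a zero effect, Nature can hide any highly informative rare event at negligible cost. Only Gaussian experiments then matter.

The second is that the planner need not learn the reduced form. Convex duality yields a list of bounded scores whose length depends only on the desired accuracy. She estimates their means and variances. A lower bound on a variance is a convex restriction on a distribution, so the problem that remains is again convex.

**Related Literature.** Manski (2004, 2007) developed minimax regret analysis of treatment choice with sample data. Stoye (2012), Ishihara and Kitagawa (2021), Yata (2021) and Montiel Olea, Qiu and Stoye (2023) study Gaussian problems with partial identification. Yata also treats unknown error distributions under centrosymmetry and high-level conditions. Local approximations are due to Hirano and Porter (2009) under point identification, and to Christensen, Moon and Schorfheide (2022) and MQS under partial identification. The shrinking identified set of MQS follows Armstrong and Kolesár (2021).

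Our closest methodological predecessors are Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). They show that two-point bounds determine the minimax risk for linear functionals on convex models, up to constant factors. We borrow from this literature, and from Le Cam (1973), the use of a minimax theorem to turn a divergence bound into a score. Our contribution is that, for treatment choice, the constant factor tends to one uniformly, even against adaptive and sequential designs.

Hiding rare events by contamination goes back to Huber (1965). Huber and Strassen (1973) obtain exact least favorable pairs for two-alternating capacities. Rieder (2014, Section 8) obtains asymptotic ones for convex sets of tangents at a fixed distribution. We need neither structure.

Minimax sequential tests were studied by Wald (1947) and DeGroot (1960). Adusumilli (2022) solves the minimax regret sampling and stopping problem for two point-identified treatments, in a diffusion model and under local asymptotics. He finds a two-point least favorable prior and a fixed allocation. We show that the two-point structure extends to convex restrictions, partial identification and a global criterion.

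**Outline.** Section 2 works through an example. Section 3 defines the problem, and Section 4 states the results. Section 5 gives applications and Section 6 concludes. The Appendix contains the proofs.

## 2 Illustrative Example

A decision maker (DM) observes $n$ independent draws from a distribution on $[-K,K]$. She knows only that $\mathbb E Y^2\le\sigma^2$, where $\sigma\le K$, and that the welfare contrast $U$ satisfies $|U-\mathbb EY|\le k$. This is a nonparametric version of the stylized example in MQS.

### 2.1 The Challenge

If $Y$ were normal with variance $\sigma^2$, minimax regret would be $\sup_{h\ge0}(k+h)\Phi(-\sqrt n\,h/\sigma)$ (Stoye, 2012). There are three obstacles to trusting this answer.

First, distant distributions matter. When $k=\sigma\sqrt{\pi/(2n)}$, the rule $\mathbf 1\{\bar Y\ge0\}$ is optimal in the Gaussian model and has maximum regret $k/2$. At a point mass just below zero, its regret can be almost $k$.

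Second, rare events need not be approximately Gaussian. This is a concern here when $K$ is comparable to $\sigma\sqrt n$.

Third, in richer models the best statistic varies with the unknown distribution, which may be too complex to estimate.

### 2.2 Two States Suffice

Our theorem applies to this example with $\eta=\sigma^2/(2K^2)$. The requirement $n\eta\to\infty$ is then the Lindeberg-type condition $K=o(\sigma\sqrt n)$. The conclusion is that minimax regret is asymptotically equivalent to

$$\sup_{0\le h\le\sigma}(k+h)\,\Phi(-\sqrt n\,h/\sigma),\tag{1}$$

uniformly in $k\ge0$. If each draw instead costs $c$ and the DM chooses when to stop, then as $c\to0$ it is equivalent to

$$\sup_{0<h\le\sigma}\ \inf_{b\ge0}\left\{\frac{k+h}{1+e^{2hb}}+c\sigma^2\,\frac bh\tanh(hb)\right\}.\tag{2}$$

Both formulas come from pairs of distributions on $\{-\sigma,\sigma\}$ with means $\pm h$. Section 5.3 verifies them.

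## 3 The Decision Problem

### 3.1 Setup

There is a finite set $\mathcal X$ of data sources, such as treatment arms or study sites. A draw from source $x$ takes values in a measurable space $\mathcal Y$ and has distribution $P_x$. A *state* is $\theta=((P_x)_{x\in\mathcal X},U)$, where $U\in\mathbb R$ is the welfare contrast. The DM knows the set $\Theta$ of possible states. Many values of $U$ may be compatible with the same distributions.

In each period the DM picks a source, using past data and independent randomization, and receives a fresh draw from it. After $N$ draws she treats a fraction $d\in[0,1]$ of the population. With a fixed budget $N=n$, minimax regret is

$$R_n^{\rm fix}:=\inf\ \sup_{\theta\in\Theta}\ U\big(\mathbf 1\{U\ge0\}-\mathbb E_\theta d\big).$$

When $N$ is a stopping time and each draw costs $c>0$, it is

$$R_c^{\rm seq}:=\inf\ \sup_{\theta\in\Theta}\ \Big\{U\big(\mathbf 1\{U\ge0\}-\mathbb E_\theta d\big)+c\,\mathbb E_\theta N\Big\}.$$

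Both infima are over all policies. Ordinary random sampling is the case of one source.

### 3.2 Assumptions

**Assumption 1.** (i) $\Theta$ is convex, and $U$ takes both strictly positive and strictly negative values on it. (ii) Either one $\sigma$-finite measure dominates all distributions in the model, or $\mathcal Y$ is a compact metric space and $\Theta$ is closed under weak convergence.

Convexity refers to mixtures of distributions. It holds whenever the observables and $U$ are linear in a latent distribution that ranges over a convex set. Part (ii) serves only to apply a minimax theorem.

**Assumption 2.** There is $\eta\in(0,1]$ with the following property. Let $(Q_x)$ be any distributions such that $Q_x\ll P_x$ for all $x$ in some state. Then there is a state with $U=0$ whose distributions satisfy $\tilde P_x\ge\eta Q_x$ for all $x$.

In words, however a fraction $\eta$ of the data behaves, the rest could be such that the effect is zero. Contamination at rate $\eta$ guarantees this. So do many point-identified models with bounded outcomes.

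### 3.3 Two-State Benchmarks

A *pair* consists of states $\theta_0,\theta_1\in\Theta$ with $U_0\le0\le U_1$. Its distance is

$$\rho(\theta_0,\theta_1)^2:=\max_{x}D_x,\qquad D_x:=\int\frac{(p_{1x}-p_{0x})^2}{\bar p_x},\qquad \bar p_x:=\frac{p_{0x}+p_{1x}}2,$$

where the densities are taken with respect to any common dominating measure. In a smooth parametric model, $D_x$ is locally the squared Fisher distance.

Consider two Gaussian states $\Delta$ standard deviations apart, in which a wrong decision costs $L_1$ and $L_0$. With a fixed sample, their minimax regret is

$$G(L_1,L_0,\Delta):=\inf_{t\in\mathbb R}\max\{L_1\Phi(t-\Delta),\ L_0\Phi(-t)\}.$$

For a Brownian signal observed at unit cost per unit of time, the analogous quantity is

$$W(L_1,L_0,\Delta):=\min_{g\in[0,1]^2}\max\{r_1(g),r_0(g)\},$$

$$r_1(g):=L_1(1-g_1)+\frac{2\,\mathrm{kl}(g_1,g_0)}{\Delta^2},\qquad r_0(g):=L_0g_0+\frac{2\,\mathrm{kl}(g_0,g_1)}{\Delta^2}.$$

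Here $g_i$ is the treatment probability in state $i$, $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence, and $0/0:=0$. Define

$$V_n^{\rm fix}:=\sup_{\text{pairs}}G\big(U_1,-U_0,\sqrt n\,\rho\big),\qquad V_c^{\rm seq}:=\sup_{\text{pairs}}W\big(U_1,-U_0,\rho/\sqrt c\big).$$

Both are positive under Assumption 1.

## 4 Solving the Problem

### 4.1 General Convex Models

**Theorem 1.** *For every $\varepsilon>0$ there is a finite number $m(\varepsilon)$, depending on nothing else, such that the following statements hold in every problem that satisfies Assumptions 1 and 2.*

*(i) If $V_n^{\rm fix}<\infty$ and $n\eta\ge m(\varepsilon)$, then*
$$(1-\varepsilon)V_n^{\rm fix}\le R_n^{\rm fix}\le(1+\varepsilon)V_n^{\rm fix}.$$

*(ii) If $V_c^{\rm seq}<\infty$ and $\eta V_c^{\rm seq}/c\ge m(\varepsilon)$, then*
$$(1-\varepsilon)V_c^{\rm seq}\le R_c^{\rm seq}\le(1+\varepsilon)V_c^{\rm seq}.$$

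*(iii) Two-stage policies achieve both upper bounds. The first stage takes at most $\varepsilon n$ draws in (i) and costs at most $\varepsilon V_c^{\rm seq}$ in (ii). It either settles the decision or fixes a randomized design and a bounded randomized score. The second stage adds up the scores of i.i.d. draws from that design. In (i), the DM treats if the sum is nonnegative. In (ii), she stops when the sum leaves a fixed interval or a deadline arrives, and treats if it left at the top.*

The entire model may change with $n$ or $c$. With contaminated data, for example, the theorem covers a fixed contamination rate, the rate $n^{-1/2}$ studied by MQS, and every rate much larger than $1/n$. In a fixed problem with finite benchmark, the condition in (ii) holds for all small $c$ (Appendix A.1).

By part (iii), adaptive allocation has no first-order value beyond one small pilot. By part (i), a minimax regret calculation over all policies reduces to a calculation over pairs of states.

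To see why the constant is exact, fix the stakes and suppose that every pair with those stakes has $\sqrt n\rho>\Delta$. Duality produces a score $Z$ such that, for all these pairs at once,

$$2n(\mathbb E_1Z-\mathbb E_0Z)\ge\Delta^2+\tfrac n2(\mathbb E_0Z^2+\mathbb E_1Z^2).$$

If $n\operatorname{Var}Z\ge s^2$ in both states, the right side is at least $2\Delta s$. The standardized signal is therefore at least $\Delta$, whatever $s$ turns out to be. The proof combines such scores across different stakes.

The two substantive assumptions cannot be dropped.

**Remark 1 (rare events).** Let $Y$ be Bernoulli with mean $p\in[0,2\eta]$, let $U=p/\eta-1$, and let $\eta=0.01/n$. Both assumptions hold, but $n\eta$ does not grow. If the DM treats with probability $g$ after seeing only zeros, her maximum regret is at least $\max\{g,0.98(1-g)\}>0.494$. Yet $V_n^{\rm fix}\le0.49$ for every $n$. Indeed, $G>0.49$ would require $L_0,L_1>0.96$. This gives $\Delta^2\ge0.018$ and hence $G\le\Phi(-\Delta/2)<0.49$.

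**Remark 2 (convexity).** Split $2K$ outcomes into $K$ couples. Give the uniform distribution $U=-1$, give $U=1$ to each distribution that is uniform on one outcome from every couple, and allow $U=0$ with any distribution. Assumption 2 holds with $\eta=1$, and $V_n^{\rm fix}\to0$. If $K/n^2\to\infty$, the sample almost never visits a couple twice, so $R_n^{\rm fix}\to1/2$.

### 4.2 The Limit Game with Optional Stopping

Part (ii) of Theorem 1 rests on an exact Gaussian result. Suppose the DM watches $X_t=ht+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^q$, and pays one per unit of time.

**Theorem 2.** *Let $(h,U)$ range over a convex set on which $U$ takes both signs. Suppose that, for some $M$, all pairs satisfy $U_1-U_0\le M(1+\|h_1-h_0\|)$. Then minimax regret, including sampling cost, equals*
$$\sup_{\rm pairs}W(U_1,-U_0,\|h_1-h_0\|).$$
*It is approached by policies that stop when a linear index of $(X_t,t)$, possibly augmented by independent Brownian noise, leaves a fixed interval.*

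After standardizing the information matrix, this covers the optional-stopping version of every MQS limit game with a convex parameter space. The growth condition follows from the inequality between directional derivatives in their Lemma 2.

The difficulty is that Nature can profit from delay as well as from mistakes. She might therefore want a third state, in which the test runs for a long time. The proof shows that such a state never helps her.

## 5 Applications

### 5.1 Contaminated Data

Start from any model $\Theta_0$ that satisfies Assumption 1. It may involve continuous covariates, a known design, or smoothness and shape restrictions. As in Horowitz and Manski (1995), suppose the DM actually samples from $(1-\eta)P_x+\eta Q_x$. The contaminating distributions $Q_x$ are arbitrary, except that they have densities in the dominated case.

The enlarged model satisfies Assumption 1. It also satisfies Assumption 2, because $\Theta_0$ contains a state with $U=0$. Thus *every* such convex model obeys the Gaussian formula, when that formula is finite, once the expected number of contaminated observations is large. No smoothness or moment condition is required.

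### 5.2 Noncompliance with Covariates

Let $x\in\{0,1\}$ be a randomized encouragement. A unit has covariates $C$ in a compact metric space, binary take-up decisions $T(0),T(1)$, and potential outcomes $Y(0),Y(1)\in[0,1]$. The DM observes $(C,T(x),Y(T(x)))$, and $U=\mathbb E[Y(1)-Y(0)]$. The only restriction is that at most a share $k>0$ of units are not compliers.

The sharp bounds are values of infinite-dimensional linear programs. For $k=1$ and binary outcomes, they are covariate averages of the kinked bounds of Balke and Pearl (1997).

Assumption 1 holds by linearity and compactness. For Assumption 2, draw a share $k$ of units from $(Q_0+Q_1)/2$, and give them take-up and outcomes that respond to nothing. Let the remaining units be compliers with zero effect. This gives $\eta=k/2$. Theorem 1(i) therefore applies whenever $nk\to\infty$, without estimating any conditional distribution.

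### 5.3 Evidence Aggregation

Following Ishihara and Kitagawa (2021), let $\mathcal X$ index study sites. Outcomes lie in $[-1,1]$ and have means $\mu=(\mu_x)$. The DM knows that $(\mu,U)$ lies in a compact convex set $\mathcal C$ that contains the origin and on which $U$ takes both signs. Averaging $Q_x$ with its reflection shows that $\eta=1/2$ works.

Replace each outcome by a random sign with the same conditional mean, a device used by Schlag (2006). This cannot increase $D_x$, so the benchmarks can be computed with

$$\rho=\max_x\frac{|\mu_{1x}-\mu_{0x}|}{\sqrt{1-(\mu_{0x}+\mu_{1x})^2/4}}.$$

The approximation is uniform in $\mathcal C$ and in the number of sites, which may far exceed $n$.

If $\mathcal C$ is centrosymmetric, let $\omega(h):=\max\{U:(\mu,U)\in\mathcal C,\ \|\mu\|_\infty\le h\}$. Replace a pair by plus and minus half its difference. This cannot increase $\rho$, and by Lemma 4 equalizing the stakes cannot lower $G$ or $W$. With equal stakes, convexity allows $g_0=1-g_1$ in the definition of $W$. Hence

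$$V_n^{\rm fix}=\sup_{0\le h\le1}\omega(h)\Phi(-\sqrt n\,h),\qquad V_c^{\rm seq}=\sup_{0<h\le1}\inf_{b\ge0}\Big\{\frac{\omega(h)}{1+e^{2hb}}+c\,\frac bh\tanh(hb)\Big\}.$$

The same argument gives (1) and (2). There, Cauchy–Schwarz yields $\rho\ge|\mathbb E_1Y-\mathbb E_0Y|/\sigma$, with equality for opposite means on $\{-\sigma,\sigma\}$. For Assumption 2, put mass $\eta$ on $Q$, mass $\eta$ on its reflection, and the rest at zero.

## 6 Conclusion

In convex models, ambiguity on a scale much larger than $1/n$ makes treatment choice asymptotically Gaussian, globally and in any dimension. Minimax regret is then determined by pairs of states, whether the sample is fixed, adaptively allocated, or optimally stopped.

The results have limits. The proof uses compactness and gives no rate for $m(\varepsilon)$. It controls relative error, so it does not describe the second-order cost of sampling when the identified set stays wide. It constructs scores by duality and does not address their computation. Finally, curved parametric families are generally not convex under mixing, so Theorem 1 and the local theory of MQS apply to different classes of models. Nonconvex problems are outside our results.

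## A Proofs of Main Results

### A.1 Preliminaries

We use three standard results.

**(T1)** If finitely many real convex functions on a convex set have a nonnegative maximum everywhere, then some convex combination of them is nonnegative everywhere. This follows by separation from the negative orthant.

**(T2)** (Fan, 1953.) Let $f(u,v)$ be concave in $u$ and convex in $v$ on a product of convex sets. Then $\sup_u\inf_vf=\inf_v\sup_uf$ if the first set is compact and $f$ is upper semicontinuous in $u$, or if the second is compact and $f$ is lower semicontinuous in $v$.

**(T3)** (Wald's inequality; for adaptive designs see Kaufmann, Cappé and Garivier, 2016, Lemma 1.) Every policy with finite expected sample sizes satisfies
$$\mathbb E_1N\cdot\max_x\mathrm{KL}(P_{1x},P_{0x})\ge\mathrm{kl}(\mathbb E_1d,\mathbb E_0d),$$
and likewise with the states exchanged. For Brownian motions whose drifts are $\Delta$ apart, the left side is $\mathbb E_1\tau\cdot\Delta^2/2$, where $\tau$ is the stopping time.

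Throughout, $F$ denotes $G$ in the fixed-budget problem and $W$ in the sequential problem. Write $H:=L_0L_1/(L_0+L_1)$. The following properties hold.

**(F1)** $F$ is symmetric, nondecreasing and 1-Lipschitz in $(L_1,L_0)$ for the maximum norm. It is nonincreasing in $\Delta$, equals $H$ at $\Delta=0$, and is positive when $L_0,L_1>0$.

**(F2)** $W\ge H-H^2\Delta^2/16$. To see this, weight $r_1$ and $r_0$ in proportion to $L_0$ and $L_1$. By Pinsker's inequality, the average is at least $H(1-y)+4y^2/\Delta^2$, where $y=g_1-g_0$.

**(F3)** $F$ is continuous. This is clear for $G$. For $W$, use (F1), (F2), and the fact that $\Delta^2W$ is nondecreasing in $\Delta$.

**(F4)** $F\to0$ whenever $\Delta^2/\log(2+L_0+L_1)\to\infty$. For $G$, take $t=\Delta/2$. For $W$, take $g_0=1-g_1=\delta/(2+L_0+L_1)$ with $\delta$ small.

We also have the scaling identities

$$G(sL_1,sL_0,\Delta)=sG(L_1,L_0,\Delta),\qquad W(sL_1,sL_0,\Delta/\sqrt s)=sW(L_1,L_0,\Delta).$$

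Next, $\rho^2$ is jointly convex. A subsegment of relative length $s$ of $[\theta_0,\theta_1]$ has endpoints $s(\theta_0,\theta_1)+(1-s)(\theta,\theta)$ for some $\theta$ on the segment. Therefore

$$\text{passing to such a subsegment multiplies }\rho^2\text{ by at most }s.\tag{3}$$

Shrinking a pair toward the point of its segment where $U=0$ now gives

$$V_{n'}^{\rm fix}\le(n/n')V_n^{\rm fix}\quad\text{for }n'\le n.\tag{4}$$

Taking $s=\sqrt c\le1$ likewise gives $V_c^{\rm seq}\ge\sqrt c\,W(U_1,-U_0,\rho)$ for every pair. Thus $V_c^{\rm seq}/c\to\infty$ as $c\to0$ in a fixed problem.

**Normalization.** In the sequential problem, set $n:=V_c^{\rm seq}/c$. In both problems, divide payoffs by the benchmark value. Then

$$\sup_{\rm pairs}F(U_1,-U_0,\sqrt n\,\rho)=1,\tag{5}$$

and a sequential draw costs $1/n$. It suffices to prove that minimax regret tends to one along every sequence of problems with $n\eta\to\infty$, and that policies of the stated form achieve the upper bound. We suppress the index of the sequence. Put

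$$\alpha:=(n\eta)^{-1/4}\to0,$$

and note that $n\ge\alpha^{-4}$.

### A.2 Auxiliary Lemmas

For a pair, write $f_x:=p_{1x}-p_{0x}$ and

$$D_x^\alpha:=\sup_{|Z|\le\alpha}\int(2Zf_x-Z^2\bar p_x)\le D_x.$$

This is convex in the pair.

**Lemma 1.** *Let $\alpha<1$, and suppose a pair has $\bar D:=\max_xD_x^\alpha\le1/(n\alpha)$. Then there is a pair with $U_i'=(1-\alpha)U_i$, $\rho'^2\le\bar D$, and $|f_x'|\le\alpha\bar p_x'$ for all $x$.*

*Proof.* Let $E_x:=\{|f_x|>\alpha\bar p_x\}$. Maximizing pointwise gives $D_x^\alpha=\int\psi_x$, where $\psi_x=f_x^2/\bar p_x$ off $E_x$ and $\psi_x=2\alpha|f_x|-\alpha^2\bar p_x\ge\alpha|f_x|$ on $E_x$. Hence

$$\beta_x:=\int_{E_x}|f_x|\le\frac1{n\alpha^2}=\eta\alpha^2.$$

Let $Q_x$ have density $|f_x|\mathbf 1_{E_x}/\beta_x$, or $\bar p_x$ if $\beta_x=0$. Let $\tilde\theta$ be the state supplied by Assumption 2, and put $\theta_i':=(1-\alpha)\theta_i+\alpha\tilde\theta$. Then $f_x'=(1-\alpha)f_x$.

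Off $E_x$ we have $\bar p_x'\ge(1-\alpha)\bar p_x$. On $E_x$ we have $\bar p_x'\ge\alpha\eta|f_x|/\beta_x\ge|f_x|/\alpha$. In both cases $|f_x'|\le\alpha\bar p_x'$ and $f_x'^2/\bar p_x'\le\psi_x$. Integrate. ∎

A *design* is a distribution $\xi$ on $\mathcal X$. For a function $Z(x,y)$, expectations under a design draw $x\sim\xi$ and then $Y\sim P_x$.

**Lemma 2.** *Assume (5). Fix positive $L_1,L_0,\Delta$ with $F(L_1,L_0,\Delta)>1$, and suppose $U$ takes the values $L_1$ and $-L_0$. If $\alpha$ is below a threshold that depends only on this triple, there are a design, a finitely valued score $|Z|\le\alpha$, and an affine function $\Gamma$ with slope $\Delta^2/(L_0+L_1)$ such that*

$$A_1(\theta):=n\mathbb E_\theta[2Z-Z^2/2]\ge\Gamma(U)\quad\text{if }U\ge L_1,$$

$$A_0(\theta):=n\mathbb E_\theta[2Z+Z^2/2]\le\Gamma(U)\quad\text{if }U\le-L_0.$$

*In particular, whenever $U_1\ge L_1$ and $U_0\le-L_0$,*

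$$2n(\mathbb E_1Z-\mathbb E_0Z)\ge\Delta^2+\tfrac n2(\mathbb E_0Z^2+\mathbb E_1Z^2).\tag{6}$$

*Proof.* **Step 1: a design.** Choose $\Delta'>\Delta$ with $F(L_1,L_0,\Delta')>1$. Take $\alpha$ so small that $\Delta'^2\le1/\alpha$ and $F((1-\alpha)L_1,(1-\alpha)L_0,\Delta')>1$. Let $\mathcal S$ be the convex set of pairs with $U_1=L_1$ and $U_0=-L_0$.

Every pair in $\mathcal S$ has $n\max_xD_x^\alpha>\Delta'^2$, since otherwise Lemma 1 would contradict (5). By (T1), some design satisfies $n\sum_x\xi_xD_x^\alpha\ge\Delta'^2$ on $\mathcal S$. Equivalently,

$$\inf_{\mathcal S}\ \sup_{|Z|\le\alpha}\ [A_1(\theta_1)-A_0(\theta_0)]\ge\Delta'^2.$$

**Step 2: a score.** The objective is concave in $Z$ and affine in the pair, and (T2) applies in both cases of Assumption 1(ii).

In the dominated case, the scores form a weak\* compact set. The objective is weak\* upper semicontinuous, because $\int Z^2\bar p=\sup_{v}\int(2Zv-v^2)\bar p$, with the supremum over bounded $v$.

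In the compact case, $\mathcal S$ is compact. Restricting to continuous scores leaves the inner supremum unchanged by Lusin's theorem, and makes the objective continuous in the pair.

Since $\Delta'>\Delta$, we can round a nearly optimal score to finitely many values and still have $A_1(\theta_1)-A_0(\theta_0)\ge\Delta^2$ on $\mathcal S$.

**Step 3: extrapolation.** Define $\Gamma$ by $\Gamma(-L_0)=\sup_{U=-L_0}A_0$ and the stated slope. The two claimed inequalities then hold at $U=L_1$ and $U=-L_0$.

If $U(\theta)>L_1$, mix $\theta$ with a state $\theta_0$ at level $-L_0$ so as to reach level $L_1$. The affine function $A_1-\Gamma(U)$ is nonnegative at the mixture. It is nonpositive at $\theta_0$, because $A_1\le A_0$. It is therefore nonnegative at $\theta$. The case $U<-L_0$ is symmetric. Subtracting the two inequalities gives (6). ∎

Now let $X_t=\upsilon t+B_t$ be scalar. For $F=G$, a *Brownian test* treats if $X_1\ge0$ and pays no sampling cost. For $F=W$, it stops when $X$ leaves an interval $(-a,b)$ with $a,b>0$, treats if it leaves at $b$, and pays its duration. Its *risk* at $(\upsilon,U)$ is expected regret plus expected cost.

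**Lemma 3.** *Let $\mathcal K$ be a nonempty closed convex set of triples $(L_1,L_0,\Delta)\ge0$ with $L_i\le M(1+\Delta)$ for some $M>0$. If $\sup_{\mathcal K}F<r$, there are affine functions $\ell_0,\ell_1$ and a Brownian test such that:*

*(a) $\Delta\ge\ell_1(L_1)+\ell_0(L_0)$ on $\mathcal K$;*

*(b) the risk is at most $r$ if $U\ge0$ and $\upsilon\ge\ell_1(U)$, or if $U\le0$ and $\upsilon\le-\ell_0(-U)$.*

*Proof.* Replace $\mathcal K$ by the closed convex set $\mathcal K':=\mathcal K+\{y(\zeta,\zeta,1):y\ge0\}$, where $0<\zeta\le M$. By (F4), $F\to0$ uniformly on $\mathcal K'$ as $\Delta\to\infty$. Together with (F1), this gives $\sup_{\mathcal K'}F<r$ for small $\zeta$.

**The case $F=G$.** Let $q(L):=\Phi^{-1}(1-r/L)$ for $L>r$. This function is concave, because its inverse $z\mapsto r/\Phi(-z)$ is increasing and log-convex. The open convex set

$$\mathcal O:=\{L_0,L_1>r,\ \Delta<q(L_1)+q(L_0)\}\subset\mathbb R^3$$

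misses $\mathcal K'$, since $G\ge r$ at its points with $\Delta\ge0$.

Separate the two sets. The hyperplane cannot be parallel to the $\Delta$-axis, because $\mathcal K'$ has a point with $L_0,L_1>r$, which lies directly above points of $\mathcal O$. So there is an affine function $\gamma_1L_1+\gamma_0L_0+\kappa$ that is at most $\Delta$ on $\mathcal K'$ and at least $q(L_1)+q(L_0)$ on $(r,\infty)^2$. Set

$$\ell_i(L):=\gamma_iL+\sup_{L'>r}[q(L')-\gamma_iL'].$$

Then (a) holds. If $U>r$ and $\upsilon\ge\ell_1(U)\ge q(U)$, the risk is $U\Phi(-\upsilon)\le r$. The case $U<-r$ is symmetric, and the case $|U|\le r$ is trivial.

**The case $F=W$.**

**Step 1: the hardest triple.** $W$ attains a positive maximum $r^*<r$ on $\mathcal K'$, at some $z^*=(L_1^*,L_0^*,\Delta^*)$ with $L_i^*>0$. Suppose $\Delta^*=0$. Moving by $y(\zeta,\zeta,1)$ raises $H$ by at least $y\zeta/2$, whereas (F2) loses only $O(y^2)$. This contradicts maximality, so $\Delta^*>0$.

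**Step 2: its two-state solution.** Let $g$ attain $W(z^*)$. If $g_1\le g_0$, then $\max\{r_0,r_1\}\ge H$. But starting from $g_0=g_1=L_1^*/(L_0^*+L_1^*)$ and moving the two coordinates slightly apart gives a value below $H$, because the divergences are of second order. Hence $g_0<g_1$. Finiteness of both divergences then forces $0<g_0<g_1<1$.

Put $\beta:=2/\Delta^{*2}$ and $\Lambda:=\operatorname{logit}g_1-\operatorname{logit}g_0$. The first-order conditions give $\pi\in[0,1]$ with $\pi\nabla r_1+(1-\pi)\nabla r_0=0$. Written out,

$$\pi(L_1^*-\beta\Lambda)=(1-\pi)\beta\frac{g_1-g_0}{g_1(1-g_1)},\qquad(1-\pi)(L_0^*-\beta\Lambda)=\pi\beta\frac{g_1-g_0}{g_0(1-g_0)}.$$

It follows that $0<\pi<1$ and $L_i^*>\beta\Lambda$. Complementary slackness gives $r_0=r_1=r^*$.

Set $h:=\Delta^*/2$ and

$$b:=\frac1{\Delta^*}\log\frac{g_1}{g_0},\qquad a:=\frac1{\Delta^*}\log\frac{1-g_0}{1-g_1}.$$

The log likelihood ratio between the drifts $\pm h$ is $\Delta^*X_t$. The test with these barriers therefore treats with probabilities $g_1$ and $g_0$. By Wald's identity, its expected durations are $\beta\,\mathrm{kl}(g_1,g_0)$ and $\beta\,\mathrm{kl}(g_0,g_1)$. Its risk thus equals $r^*$ at $(h,L_1^*)$ and at $(-h,-L_0^*)$. Moreover,

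$$(a+b)/h=\beta\Lambda<L_i^*.\tag{7}$$

**Step 3: all other drifts.** Let $P(\upsilon)$ be the probability of not treating, and $T(\upsilon)$ the expected duration. The standard exit formulas are

$$\varphi(\upsilon):=\frac1{P(\upsilon)}=e^{\upsilon a}\frac{\sinh(\upsilon(a+b))}{\sinh(\upsilon b)},\qquad\upsilon T=b-(a+b)P,$$

extended continuously at zero. The function $\varphi$ is convex, because

$$(\log\varphi)''=\frac{b^2}{\sinh^2(\upsilon b)}-\frac{(a+b)^2}{\sinh^2(\upsilon(a+b))}\ge0.$$

Its secant slope $\chi(\upsilon):=(\varphi(\upsilon)-\varphi(0))/\upsilon=T/(bP)$ is therefore nondecreasing, and it is positive.

For $U\ge0$, the risk is at most $r^*$ exactly when $U\le u(\upsilon):=(r^*-T)/P$. Rearranging,

$$u(\upsilon)=\Big(r^*-\frac bh\Big)\varphi(\upsilon)+\frac bh\big[\varphi(0)+(\upsilon-h)\chi(\upsilon)\big].$$

The coefficient $r^*-b/h=(L_1^*-(a+b)/h)P(h)$ is positive by (7). We also have $u(h)=L_1^*$. Convexity of $\varphi$ and monotonicity of $\chi$ now give, for every $\upsilon$,

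$$u(\upsilon)\ge L_1^*+s_1(\upsilon-h),\qquad s_1:=\Big(r^*-\frac bh\Big)\varphi'(h)+\frac bh\chi(h)>0.$$

Reflecting the signal gives a corresponding slope $s_0>0$. Thus (b) holds, with $r^*$ in place of $r$, for

$$\ell_i(L):=h+(L-L_i^*)/s_i.$$

**Step 4: these slopes support $\mathcal K'$.** With $\pi$ fixed, let $\mathcal B(z):=\min_g\{\pi r_1+(1-\pi)r_0\}$. Then $\mathcal B\le W$, with equality at $z^*$.

The objective is convex in $g$, and its Hessian is positive definite at the minimizer. Indeed, the two summands of $\mathrm{kl}(g_1,g_0)$ have Hessians whose null directions are $(g_1,g_0)$ and $(1-g_1,1-g_0)$, and these are independent. By the implicit function theorem, $\mathcal B$ is differentiable at $z^*$. The envelope theorem gives $\partial_\Delta\mathcal B<0$.

For small $y_0,y_1$, run the test at the drifts $h+y_1$ and $-h-y_0$. Step 3 and (T3) imply

$$W(L_1^*+s_1y_1,\ L_0^*+s_0y_0,\ \Delta^*+y_1+y_0)\le r^*.$$

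So $z^*$ locally maximizes $\mathcal B$ on this plane, and $\partial_{L_i}\mathcal B=-\partial_\Delta\mathcal B/s_i$. It also maximizes $\mathcal B$ on the convex set $\mathcal K'$. Hence $\nabla\mathcal B(z^*)\cdot(z-z^*)\le0$ on $\mathcal K'$. Dividing by $-\partial_\Delta\mathcal B$ gives (a). ∎

**Lemma 4.** *With $\bar L:=(L_0+L_1)/2$, we have $F(L_1,L_0,\Delta)\le F(\bar L,\bar L,\Delta)$.*

*Proof.* Apply Lemma 3 to $\{(\bar L,\bar L,\Delta)\}$ with any $r>F(\bar L,\bar L,\Delta)$. Since the $\ell_i$ are affine, inequality (a) holds at $(L_1,L_0,\Delta)$ or at $(L_0,L_1,\Delta)$. By symmetry of $F$, assume the former. The test has risk at most $r$ at $(\ell_1(L_1),L_1)$ and at $(\ell_1(L_1)-\Delta,-L_0)$. The Neyman–Pearson lemma, or (T3), gives $F(L_1,L_0,\Delta)\le r$. ∎

### A.3 Proof of Theorem 1: Lower Bounds

Fix $r<1$ and any sequence of policies. It suffices to show that every subsequence has a further subsequence along which maximum risk has limit inferior at least $r$.

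**Step 1: a bounded pair.** By (5), choose pairs whose triples $(L_1,L_0,\Delta)=(U_1,-U_0,\sqrt n\rho)$ have $F\to1$. Then $L_i\ge1-o(1)$. Writing $L:=\max_iL_i$, (F4) gives $\Delta^2=O(\log(2+L))$. If $L$ is bounded along a subsequence, so is the triple.

Otherwise, fix $M>1$ with $M/(M+1)>r$ and pass to the subsegment with stakes $\min\{L_i,M\}$. By (3), its squared scaled distance is at most $2M\Delta^2/L\to0$. Its value of $F$ therefore has limit inferior at least $M/(M+1)$.

In both cases we obtain pairs with bounded triples, to which Lemma 1 eventually applies. After applying it and passing to a subsequence, we have $|f_x|\le\alpha\bar p_x$, and the triples converge to a finite $(L_1,L_0,\Delta)$ with $F(L_1,L_0,\Delta)\ge r$.

Taylor expansion in $f_x/\bar p_x$ gives, for each fixed $t\in\mathbb R$ and uniformly in $x$,

$$\int p_{1x}^tp_{0x}^{1-t}=1+\Big(\frac{t(t-1)}2+O(\alpha)\Big)D_x.\tag{8}$$

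It also shows that both Kullback–Leibler divergences equal $(1+O(\alpha))D_x/2$.

**Step 2: optional stopping.** By (T3), maximum risk over the pair is at least $W(U_1,-U_0,(1+O(\alpha))\sqrt n\rho)$. This converges to $W(L_1,L_0,\Delta)\ge r$.

**Step 3: fixed budget.** Along with each draw from $x$, give the DM an independent normal signal with unit variance and mean $\pm\frac12\sqrt{\rho^2-D_x}$ in the two states. This can only help her. Let $\Lambda_n$ be the log likelihood ratio of the augmented history. The allocation probabilities cancel from it.

By (8), each draw has conditional moment generating function $\exp\{\rho^2(t(t-1)/2+O(\alpha))\}$ under $\theta_0$, whichever source is chosen. Iterated conditioning gives

$$\mathbb E_0e^{t\Lambda_n}\to e^{t(t-1)\Delta^2/2}\quad\text{for every }t.$$

Hence $\Lambda_n$ converges in law to $\mathcal N(-\Delta^2/2,\Delta^2)$, and $e^{\Lambda_n}$ is uniformly integrable. For every $y>0$, we have $\mathbb E_1d-y\mathbb E_0d\le\mathbb E_0(e^{\Lambda_n}-y)_+$. Passing to the limit shows that each limit point $(g_0,g_1)$ of the treatment probabilities obeys the Gaussian power bound $g_1\le\Phi(\Phi^{-1}(g_0)+\Delta)$. Maximum regret is therefore asymptotically at least $G(L_1,L_0,\Delta)\ge r$. ∎

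### A.4 Proof of Theorem 1: Upper Bounds

Fix $r>1$ and $\delta\in(0,1)$. We construct a policy with maximum risk at most $r+5\delta+o(1)$. In the fixed-budget problem it uses at most $(1+3\delta)n$ draws; Step 6 removes this excess.

If $U\le r$ throughout $\Theta$, or $U\ge-r$ throughout, a constant decision suffices. Assume neither holds.

**Step 1: screening for large stakes.** Choose $M_0$ and $\Delta_0>0$ with $F(M_0,r,\Delta_0)>1$. This is possible because $M_0r/(M_0+r)\to r$ as $M_0\to\infty$. Put $\kappa:=\delta\Delta_0^2/(8(M_0+r))$. Choose $M\ge\max\{M_0,r\}$ so large that

$$\sup_{u\ge0}ue^{-\kappa(u+M/2)}\le\delta,\qquad\sup_{u\ge M}(1+r/\delta)\,ue^{-\kappa u/2}\le\delta.\tag{9}$$

Set $T_0:=Mr/\delta$. None of these constants depends on the problem.

Apply Lemma 2 to $(M_0,r,\Delta_0)$. Take $\lceil\delta n\rceil$ draws from its design, and let $\hat U:=\Gamma^{-1}(2n\bar Z)$, where $\bar Z$ is the average score. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

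$$\mathbb Ee^{-Z/4}\le e^{-A_1/(8n)},\qquad\mathbb Ee^{Z/4}\le e^{A_0/(8n)}.$$

By Chernoff's bound, for $y\ge0$,

$$\Pr(\hat U\le U-y)\le e^{-\kappa y}\ \text{ if }U\ge M_0,\qquad\Pr(\hat U\ge U+y)\le e^{-\kappa y}\ \text{ if }U\le-r.$$

Raise an alarm for treatment if $\hat U\ge M/2$. If no state has $U=M_0$, omit this alarm; then no state has $U\ge M$. Construct an alarm against treatment symmetrically, from a separate sample. If an alarm rings, follow it and stop, breaking conflicts arbitrarily.

When $|U|\ge r$, the wrong alarm rings with probability at most $e^{-\kappa(|U|+M/2)}$. When $|U|\ge M$, the correct alarm fails with probability at most $e^{-\kappa|U|/2}$.

**Step 2: the pilot.** Enumerate the positive rational triples $z_j=(L_1^j,L_0^j,\Delta_j)$ with $F(z_j)>1$. Let $J\to\infty$ so slowly that $J\le\alpha^{-1/8}$ and $\alpha$ is below the thresholds of Lemma 2 for $z_1,\dots,z_J$. Let $(\xi_j,Z_j)$ be the resulting designs and scores. If one of the two levels in $z_j$ is not attained, set $Z_j:=0$. Also set $Z_0:=0$. Zero scores may use any design.

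For $0\le j\le J$, define

$$\mu_j(\theta):=\mathbb E_\theta Z_j,\qquad\sigma_j^2(\theta):=\sqrt\alpha+n\operatorname{Var}_\theta Z_j.$$

Estimate these from $\lceil\alpha n\rceil$ fresh draws for each $j\ge1$, using the sample mean and the unbiased sample variance. Call the estimates $\hat\mu_j$ and $\hat\sigma_j^2$. For $j=0$, use the known values. The pilot takes $o(n)$ draws. It has finitely many possible outcomes, so later choices raise no measurability issue.

Put $\gamma:=\alpha^{1/8}$. Say that an outcome *fits* $\theta$ if, for every $j$,

$$|\sigma_j^2(\theta)/\hat\sigma_j^2-1|\le\gamma,\qquad n(\mu_j(\theta)-\hat\mu_j)^2\le\gamma\hat\sigma_j^2.$$

The variance of a sample variance is at most the fourth central moment divided by the sample size. Since $|Z_j|\le\alpha$ and $\alpha n\ge\alpha^{-3}$,

$$\mathbb E(\hat\sigma_j^2/\sigma_j^2-1)^2\le4\sqrt\alpha,\qquad\mathbb E\,n(\hat\mu_j-\mu_j)^2/\sigma_j^2\le\alpha^3.$$

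Chebyshev's inequality and a union bound show that the pilot fails to fit the true state with probability $O(\alpha^{1/8})$, uniformly over $\Theta$.

**Step 3: the remaining problem is convex.** Steps 3 and 4 prove the following claim.

*Uniformly over pilot outcomes, some second stage has risk at most $r+\delta+o(1)$ at every fitted state with $|U|\le M$. It uses $n$ draws in the fixed-budget problem and at most $T_0n$ draws in the sequential problem.*

It suffices to take an arbitrary sequence of outcomes, along any subsequence of problems, and prove the bound along a further subsequence. Define

$$\hat\Theta:=\{\theta\in\Theta:|U|\le M,\ \sigma_j^2(\theta)\ge(1-\gamma)\hat\sigma_j^2\text{ for all }j\},\qquad\upsilon_j(\theta):=\frac{n(\mu_j(\theta)-\hat\mu_j)}{\hat\sigma_j}.$$

The set $\hat\Theta$ contains all fitted states with $|U|\le M$. It is convex, because variance is concave in the distribution. If $U$ does not take both signs on it, a constant decision has zero risk. Otherwise, let

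$$\hat{\mathcal K}:=\Big\{(U_1,-U_0,\Delta):\ (\theta_0,\theta_1)\text{ is a pair in }\hat\Theta,\ \ \Delta\ge\max_{0\le j\le J}[\upsilon_j(\theta_1)-\upsilon_j(\theta_0)]\Big\}.$$

This set is convex and contains the origin. It lies in $[0,M]^2\times[0,\infty)$, because $\upsilon_0=0$. Along a subsequence, it converges in the Painlevé–Kuratowski sense to a nonempty closed convex set $\mathcal K$ (Rockafellar and Wets, 1998, Theorem 4.18). This means that every point of $\mathcal K$ is a limit of points of the sets $\hat{\mathcal K}$, and every cluster point of such points lies in $\mathcal K$.

We show that $F\le1$ on $\mathcal K$. Suppose instead that $F(L_1,L_0,\Delta)>1$ at some point of $\mathcal K$. By continuity, some fixed $z_j$ has $L_i^j<L_i$ and $\Delta_j>\Delta$. Pairs that approximate this point eventually have $U_1\ge L_1^j$ and $U_0\le-L_0^j$. By (6) and the definition of $\hat\Theta$,

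$$2n(\mu_j(\theta_1)-\mu_j(\theta_0))\ge\Delta_j^2-\sqrt\alpha+(1-\gamma)\hat\sigma_j^2\ge2\hat\sigma_j\sqrt{(1-\gamma)(\Delta_j^2-\sqrt\alpha)}.$$

Thus $\upsilon_j(\theta_1)-\upsilon_j(\theta_0)\ge\Delta_j-o(1)$. This contradicts $\Delta_j>\Delta$.

Apply Lemma 3 to $\mathcal K$ and $r$. The resulting functions $\ell_i$ and Brownian test are fixed along the subsequence. On $\hat{\mathcal K}$ we have

$$\Delta\ge\ell_1(L_1)+\ell_0(L_0)-e\quad\text{for some }e\to0.$$

Otherwise, points violating the inequality by a fixed amount would form a bounded sequence, and a cluster point would violate Lemma 3(a).

By (T1), there are probability weights $w_0,\dots,w_J$ such that all pairs in $\hat\Theta$ satisfy

$$\sum_jw_j\upsilon_j(\theta_1)-\ell_1(U_1)\ \ge\ \sum_jw_j\upsilon_j(\theta_0)+\ell_0(-U_0)-e.$$

Let $\nu$ be the infimum of the left side, which is finite, and put $\upsilon(\theta):=\sum_jw_j\upsilon_j(\theta)-\nu$. On $\hat\Theta$,

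$$\upsilon(\theta)\ge\ell_1(U)\ \text{ if }U\ge0,\qquad\upsilon(\theta)\le-\ell_0(-U)+e\ \text{ if }U\le0.\tag{10}$$

**Step 4: the second stage.** In each period, draw $j\sim w$, sample once from the design $\xi_j$, and draw an independent fair sign $\varsigma$. Record the score

$$\frac{Z_j-\hat\mu_j+\varsigma\,\alpha^{1/4}/\sqrt n}{\hat\sigma_j}-\frac\nu n.$$

These scores are i.i.d. with mean $\upsilon(\theta)/n$. Apart from the constant $\nu/n$, they are bounded by $2\alpha^{3/4}+n^{-1/2}\to0$. At a fitted state, $n$ times their variance lies in $[1-\gamma,1+2\gamma]$. Here the variance within indices contributes between $1-\gamma$ and $1+\gamma$, and the variance between indices contributes at most $\max_j\upsilon_j^2/n\le\gamma$.

Let $S_i$ be the partial sums. Apply the Brownian test to the path $t\mapsto S_{\lfloor nt\rfloor}$. In the sequential problem, impose the deadline $T_0$.

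Take any sequence of fitted states with $|U|\le M$. Donsker's theorem for triangular arrays shows that the centered paths converge to standard Brownian motion. Pass to a subsequence on which $U$ has constant sign, say nonnegative, and $(\upsilon(\theta),U)\to(\upsilon_\infty,U_\infty)$. By (10), $\ell_1(U_\infty)\le\upsilon_\infty\le+\infty$.

If $\upsilon_\infty=+\infty$, the policy treats with probability tending to one. In the sequential problem its capped duration also tends to zero in probability. Its risk therefore tends to zero.

If $\upsilon_\infty$ is finite, the decision and the capped exit time are almost surely continuous functions of the limiting path. The risk converges to that of the Brownian test, with its deadline. Without the deadline, this risk is at most $r$ by Lemma 3(b). In particular, the expected duration is at most $r$, so the deadline adds at most $Mr/T_0=\delta$.

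The case $U\le0$ is symmetric, since $e\to0$. This proves the claim.

**Step 5: total risk.** Screening and the pilot eventually use at most $3\delta n$ draws, which cost at most $3\delta$ in the sequential problem. The screening samples are independent of the later stages. There are three cases.

- If $|U|\le r$, an alarm causes loss at most $r$. Without an alarm, the remaining risk is at most $r+\delta+o(1)$. Here a pilot that fails to fit contributes only $(M+T_0)\,O(\alpha^{1/8})$.
- If $r<|U|\le M$, the same bound holds without an alarm. A correct alarm alone causes no loss, and wrong alarms add at most $\delta$ by (9).
- If $|U|>M$, wrong alarms again add at most $\delta$. If the correct alarm fails, the remaining loss is at most $|U|+T_0\le(1+r/\delta)|U|$. By (9), this adds at most $\delta$.

Maximum risk is therefore at most $r+5\delta+o(1)$.

**Step 6: conclusion.** In the fixed-budget problem, apply the construction with $n':=\lfloor n/(1+3\delta)\rfloor$ in place of $n$. It then uses at most $n$ draws, and (4) gives $V_{n'}^{\rm fix}\le(1+3\delta+o(1))V_n^{\rm fix}$. In both problems, taking $r$ close to one and $\delta$ small proves the upper bounds and part (iii). ∎

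### A.5 Proof of Theorem 2

The lower bound follows from (T3), applied to each pair.

For the upper bound, let $\mathcal K$ be the closure of the set of triples $(U_1,-U_0,\Delta)$ with $\Delta\ge\|h_1-h_0\|$. It is convex and satisfies the growth condition of Lemma 3. By monotonicity and continuity, $\sup_{\mathcal K}W$ is the value stated in the theorem, and it is finite by (F4).

Take any larger $r$ and apply Lemma 3. All pairs satisfy

$$\max_{\|w\|\le1}w^\top(h_1-h_0)\ge\ell_1(U_1)+\ell_0(-U_0).$$

By (T2) and compactness of the unit ball, a single $w$ works for all pairs. Put $\nu:=\inf_{U\ge0}[w^\top h-\ell_1(U)]$, which is finite. Then $w^\top h-\nu\ge\ell_1(U)$ when $U\ge0$, and $w^\top h-\nu\le-\ell_0(-U)$ when $U\le0$.

Apply the Brownian test to

$$w^\top X_t-\nu t+\sqrt{1-\|w\|^2}\,B_t',$$

where $B'$ is an independent scalar Brownian motion. This process has unit variance rate and drift $w^\top h-\nu$. By Lemma 3(b), the risk is at most $r$ in every state. ∎
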